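\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\n}{\mathfrak{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\xb}{x^\flat}
\newcommand{\eps}{\varepsilon}

\title{Calibration of high-dimensional covariance break detection\\ at the shortest possible windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a monitoring horizon $N$, a moving-window test can detect a break of constant extent in a $p\times p$ covariance matrix with windows of order $\log(pN)$. Gaussian approximation, the usual justification of data-driven thresholds, needs in general windows far longer than $\log^3(pN)$. We close this gap. After the entries are clipped, resampling a training set of size $s$ without replacement calibrates the multiscale test on all windows longer than $C\log(pN)$. The error in the false alarm probability is of order $\sqrt{n_+\log N/s}$, where $n_+$ is the widest window. This bound involves neither the dimension nor the number of scales. It needs only fourth moments and non-degenerate entries, and allows any dependence between the coordinates. We show that the rate is minimax optimal, and that for windows shorter than $\log(pN)/20$ no calibration method is consistent, even with $N^{3/4}$ training points. After a small randomization the same rate holds for every detector on which single observations have bounded influence. The proof replaces the central limit theorem with a regularity property of the tail of the scan statistic and global hypercontractivity.
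\end{abstract}

\section{Introduction}

Monitoring the covariance structure of a high-dimensional data stream is a recurring task in finance and neuroimaging. A natural online detector estimates the covariance matrix on two adjacent windows and raises an alarm when the estimates differ by more than a threshold. The window length determines the delay of detection. The threshold determines the probability of a false alarm over the horizon $N$. The law of the data is unknown, so the threshold has to be learned from a training sample whose size $s$ may be much smaller than $N$. We call this step \emph{calibration}.

In fixed dimension thresholds come from limit theorems \cite{aue}. In high dimension they come from extreme value theory or the bootstrap \cite{jirak,ab}. Avanesov \cite{avanesov} proposed a multiscale sup-norm test with a set $\n$ of window sizes, the smallest being $n_-$. For sub-Gaussian data its bootstrap calibration is justified there under the condition
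\begin{equation}\label{old}
|\n|\log^8(pN)\ll\min\{n_-,s\}.
\end{equation}
That paper conjectures that the power cannot be brought below $5$. On the evidence of simulations with very short windows, it also suggests that much more may hold for a narrower family of distributions. The question matters because a break of extent $\Delta$ already stands out from the noise at windows of order $\log(pN)/\Delta^2$. Condition \eqref{old} excludes exactly the windows that give fast detection.

High-dimensional central limit and bootstrap theorems have since improved. The power $7$ of \cite{cck} was lowered to $5$ in \cite{deng,cckk22}, and nearly $n^{-1/2}$ rates under arbitrary covariance were obtained in \cite{lopes,cckk26}. For bounded summands the error of Gaussian approximation is now known to be of order $(\log^3p/n)^{1/2}$, and this is sharp even for symmetric summands \cite{cckk26}. In general, therefore, this route stops at the third power of the logarithm. Accordingly, the recent multiscale procedure of \cite{bastian} down-weights short windows until their contribution under the null hypothesis is negligible.

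Other approaches avoid Gaussian approximation. Concentration inequalities give conservative thresholds that involve unknown constants. Permutation tests are exact \cite{arias}, but they need all $N$ observations before the threshold can be computed. The method closest to ours is that of Cobb, Van Looveren and Klaise \cite{cobb}, who draw short streams from the training set without replacement and assess the resulting thresholds by simulation. The classical theory of subsampling \cite{politis} does not explain when this works. The events to be estimated are rare, and the classical variance bound is informative only if $s\gg N$.

The contribution of this study is a calibration theory which
\begin{itemize}
\item covers all windows longer than $C\log(pN)$, and any number of them at once;
\item needs fourth moments in place of sub-Gaussian tails, and nothing about the dependence between the coordinates;
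\item gives the dimension-free error $\sqrt{n_+\log N/s}$, so that the horizon may be exponential in $s/n_+$;
\item shows that no method can improve the order of the error or of the window length;
\item yields detection with the optimal delay $\log(pN)/\Delta^2$;
\item extends, after randomization, to every detector with bounded influence.
\end{itemize}
We change the procedure of \cite{avanesov} in two places: the entries are clipped, and the resampling is done without replacement. We make no claim about the original bootstrap.

The setup is as follows. Let $p\ge2$, $N\ge3$, let $n_+$ be the widest window, and put $m=2n_+$. A stream $X_{2-m},\dots,X_N$ of independent zero-mean vectors in $\R^p$ is inspected at times $t=1,\dots,N$. A training sample of $s$ independent draws from an unknown law $P$ is available in advance. We test
\[
\mathbb H_0=\{X_i\sim P\text{ for all }i\}
\qquad\text{against}\qquad
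\mathbb H_1=\{\exists\tau:\Var X_\tau\ne\Var X_{\tau+1}\}.
\]
Section~\ref{sec:approach} defines the statistics and the calibration scheme. Section~\ref{sec:validity} states its validity, Section~\ref{sec:opt} its optimality, and Section~\ref{sec:sens} its sensitivity. Complete proofs are given in the Supplementary Materials.

\section{Proposed approach}\label{sec:approach}

\subsection{Definition of the test statistics}

Write $\ell=\log(pN)$. Fix positive scaling factors $\sigma_{jk}$ and let $Z(x)$ be the matrix with entries $Z_{jk}(x)=x_jx_k/\sigma_{jk}$. For $n\in\n$, let $Z^n(x)$ be obtained by clipping each entry of $Z(x)$ to $[-b_n,b_n]$, where
\[
b_n=\max\{1,\sqrt{n/\ell}\}.
\]
This is the usual truncation level of robust estimation \cite{catoni,ke}. We index windows by the time of inspection:
\[
\mathcal I^l_n(t)=\{t-2n+1,\dots,t-n\},\qquad \mathcal I^r_n(t)=\{t-n+1,\dots,t\}.
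\]
The statistic at scale $n$ is
\[
B_n(t)=\frac1{\sqrt{2n}}\Big\|\sum_{i\in\mathcal I^l_n(t)}Z^n(X_i)-\sum_{i\in\mathcal I^r_n(t)}Z^n(X_i)\Big\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the largest absolute entry. The scales are combined through arbitrary non-decreasing functions $\phi_n:\R\to\R$:
\[
D_t=\max_{n\in\n}\phi_n(B_n(t)),\qquad D=\max_{1\le t\le N}D_t .
\]

\begin{remark}
The choice $\phi_n(z)=z$ gives a common threshold. Taking for $\phi_n$ an estimated distribution function of $\max_tB_n(t)$ gives the multiplicity correction of \cite{avanesov}. Both $\phi_n$ and $\sigma_{jk}$ may be computed from a separate part of the training data. The results then apply conditionally on that part.
\end{remark}

\subsection{Decision rule and calibration scheme}\label{sec:scheme}

Put
\[
J=\Big\lceil\frac{N\log N}{s}\Big\rceil,\qquad h=\Big\lfloor\frac NJ\Big\rfloor .
\]
The horizon thus consists of $J$ pieces, each of length $h\asymp s/\log N$. Draw a short stream $X^\flat_{2-m},\dots,X^\flat_h$ from the training sample, uniformly and \emph{without replacement}. Denote its conditional law by $\PP^\flat$. Compute the detector $D^\flat_t$ on this stream, keeping $\ell$ unchanged, and let $D^\flat=\max_{1\le t\le h}D^\flat_t$. Define
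\[
\hat\pi(x)=1-\big(\PP^\flat\{D^\flat\le x\}\big)^J,\qquad
\xb=\inf\{x:\hat\pi(x)\le\alpha\}.
\]
An alarm is raised at the first $t$ with $D_t>\xb$. In other words, the threshold is the $(1-\alpha)^{1/J}$-quantile of $D^\flat$. Product extrapolations of this kind are classical for scan statistics \cite{naus}. As usual, the theory treats $\PP^\flat$ as computed exactly.

\subsection{Calibration error}

Under $\mathbb H_0$ let $\pi(x)=\PP\{D>x\}$, so that $\pi(x-)=\PP\{D\ge x\}$. With short windows and discrete data, $D$ can have large atoms. We therefore measure the error of a threshold $x$ by
\[
\err(x)=\max\{\pi(x)-\alpha,\ \alpha-\pi(x-),\ 0\}.
\]
This vanishes exactly at the $(1-\alpha)$-quantiles of $D$. If $D$ has no atom at $x$, it equals $|\pi(x)-\alpha|$. So $\err(\xb)$ describes the false alarm probability \emph{given the training sample}, and it penalizes conservative thresholds as well as liberal ones.

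\section{Calibration validity result}\label{sec:validity}

We need two moments of each entry, and a condition which keeps the entry from being almost constant.

\begin{assumption}\label{ass}
For some $L\ge1$, for $X\sim P$ and for all $j,k$,
\[
\E Z_{jk}(X)^2\le L^2,\qquad \E|Z_{jk}(X)-\E Z_{jk}(X)|\ge 1/L .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and $\mathbb H_0$ hold. There are constants $C_0$ and $C$, depending only on $L$, with the following property. Suppose that
\[
n_-\ge C_0\log(pN),\qquad 32\,n_+\log N\le s\le N,
\]
and put $\eps=n_+\log N/s$. Then for all $\alpha\in(0,1)$ and $u>0$
\begin{equation}\label{main}
\PP\{\err(\xb)>u\}\le\frac{C\eps}{u^2},\qquad \E\err(\xb)\le C\sqrt\eps .
\end{equation}
\end{theorem}

The proof is given in Supplementary Materials Section~\ref{sup:main}. If all windows are of order $\log(pN)$, calibration is consistent as soon as $s\gg\log(pN)\log N$.

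\begin{remark}
Suppose that $X$ is sub-Gaussian and that the $\sigma_{jk}$ are the standard deviations of the products of its coordinates, bounded away from zero. Then Assumption~\ref{ass} follows from H\"older's inequality. If moreover $n_-\ge C\log^3(pN)$, then with high probability nothing is clipped, and $B_n(t)$ is the statistic of \cite{avanesov}. Unlike \eqref{old}, Theorem~\ref{thm:main} restricts the widest window. Theorem~\ref{thm:lower} shows that under Assumption~\ref{ass} this cannot be avoided.
\end{remark}

\begin{remark}
The proof never uses that the entries of $Z$ are products. It applies to any $d\ge2$ real features satisfying Assumption~\ref{ass}, with $\ell=\log(dN)$. The features $(v^\top X)^2$, with $v$ in a net of $k$-sparse unit vectors, give a test in the sparse spectral norm with windows of order $k\log(ep/k)+\log N$.
\end{remark}

If a little noise is added to the detector, all assumptions on the law, the dimension and the shortest window can be dropped.

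\begin{theorem}\label{thm:any}
Let $P$ be any law on any measurable space $\mathcal X$, and let $m\ge1$. Let the measurable function $\Psi:\mathcal X^m\to\R$ change by at most $\eta>0$ when one argument is changed. Put
\[
D_t=\Psi(X_{t-m+1},\dots,X_t)+\eta\zeta_t ,
\]
with independent standard Gumbel variables $\zeta_t$. Apply the scheme of Section~\ref{sec:scheme}, with fresh noise in the resampled stream. If $16m\log N\le s\le N$, then \eqref{main} holds with $\eps=m\log N/s$ and an absolute constant $C$.
\end{theorem}

This covers, for example, any norm of the difference of two sample covariance matrices whose summands are bounded in that norm, and two-window statistics with a bounded kernel. The noise is that of the exponential mechanism of \cite{mcsherry}. Its maximum over the horizon is of order $\eta\log N$. For $m\gg\log N$ this is negligible against $\eta\sqrt{m\log N}$, the bounded-differences bound on the fluctuations of $\Psi$.

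\paragraph{Proof discussion}
A stream drawn without replacement is, unconditionally, an exact sample from $P$. The resampling estimate of an alarm probability is therefore unbiased in any dimension, and the difficulty lies in its variance. A given window raises an alarm with probability of roughly $1/N$, so a short training sample typically contains no alarm at all. Resampling can succeed only if alarms are caused by unusual \emph{combinations} of ordinary observations.

We make this precise by showing that fixing any $k$ observations multiplies the alarm probability by at most $r^k$, for a constant $r$. The reason is that shifting the threshold by $\ell^{-1/2}$ changes the tail of the scan by a bounded factor (Lemma~\ref{lem:tail}). To prove it we refresh a fraction of order $1/\ell$ of the data and follow the entry which attains the maximum. Because of the choice of $b_n$, one fraction serves all scales, which is why $|\n|$ does not appear. The argument is related in spirit to the direct anti-concentration bounds for polytopes in \cite{ost}.

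Events with this property are called \emph{global} in the analysis of Boolean functions \cite{kllm}. The level-$d$ inequality of Keller, Lifshitz and Marcus \cite{klm} controls their Hoeffding decomposition. Combined with a localization in time, it gives the sharp variance bound.

\paragraph{Offline setting}
The proof traps $\xb$ between two deterministic quantiles of $D$. Hence the training sample may also be a part of the tested sample. In that case
\begin{equation}\label{offline}
\PP\{D>\xb\}\le\alpha+C\eps^{1/3},\qquad \PP\{D\ge\xb\}\ge\alpha-C\eps^{1/3}.
\end{equation}

\section{Optimality result}\label{sec:opt}

Take a single window, $\n=\{n\}$, with $\sigma_{jk}=1$ and $\phi_n(z)=z$. Let $\mathcal P$ be the class of zero-mean laws on $\R^p$ satisfying Assumption~\ref{ass} with $L=3200$, and let $C_0$ be the corresponding constant of Theorem~\ref{thm:main}. The minimax calibration error is
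\[
\mathcal R=\inf_{\hat x}\sup_{P\in\mathcal P}\E\err(\hat x).
\]
The infimum is over all thresholds computed from the training sample, possibly with randomization.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$. There are $c>0$ and $N_0$, depending only on $\alpha$, such that the following holds for all $N\ge N_0$, $p\ge2$ and $n\le\sqrt N$.
\begin{enumerate}
\item[(a)] If $n\ge C_0\log(pN)$ and $s\le N$, then $\mathcal R\ge c\min\{1,\sqrt{n\log N/s}\}$.
\item[(b)] If $n\le\frac1{20}\log(pN)$ and $s\le N^{3/4}$, then $\mathcal R\ge c$.
\end{enumerate}
\end{theorem}

The proof is given in Supplementary Materials Section~\ref{sup:lower}.

\paragraph{Discussion of optimality result}
In the range of part (a), Theorems~\ref{thm:main} and~\ref{thm:lower} give
\[
\mathcal R\asymp\min\Big\{1,\sqrt{\frac{n\log N}{s}}\Big\}
\]
in every dimension. Part (b) reveals a jump in the cost of calibration. For $p$ polynomial in $N$, a window $C\log N$ can be calibrated from slightly more than $\log^2N$ points. A window shorter by a constant factor needs more than $N^{3/4}$ points. Nothing is clipped under the laws used in the proof, so both lower bounds hold for the unclipped statistic too.

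\section{Sensitivity result}\label{sec:sens}

Let $X_i\sim P$ for $i\le\tau$ and $X_i\sim P'$ for $i>\tau$, where $\tau\ge0$. Denote the two covariance matrices by $\Sigma$ and $\Sigma'$, and define the break extent
\[
\Delta=\max_{j,k}|\Sigma_{jk}-\Sigma'_{jk}|/\sigma_{jk}.
\]

\begin{theorem}\label{thm:sens}
Let $P$ and $P'$ satisfy Assumption~\ref{ass}, let $\n$ and $s$ be as in Theorem~\ref{thm:main}, and let $\phi_n(z)=z$. Suppose that some $n\in\n$ satisfies $\tau+n\le N$ and
\[
n\ge 400L^4\log(pN)/\Delta^2 .
\]
Then $D_{\tau+n}>\xb$ with probability at least $1-2/(\alpha N)$.
\end{theorem}

The proof is given in Supplementary Materials Section~\ref{sup:sens}.

\paragraph{Discussion of sensitivity result}
Take a dyadic grid of windows starting at $\lceil C_0\ell\rceil$. Since $\Delta\le2L$, every break covered by the theorem is detected with delay $O(\log(pN)/\Delta^2)$. Calibration no longer puts a floor under the delay.

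This order is optimal, by a standard change of measure (cf.\ \cite{lai}). Let $P=\mathcal N(0,I_p)$ and $n\le\sqrt N$. For any online rule, some interval $(\tau,\tau+n]$ contains the first alarm with null probability at most $2n/N$. After $\tau$, raise the variance of a uniformly chosen coordinate by $\Delta\le1/2$. The likelihood ratio up to time $\tau+n$ has second moment at most $1+e^{n\Delta^2}/p$. By the Cauchy--Schwarz inequality, the probability of a first alarm in that interval still tends to zero with $N$ if $n\le\ell/(4\Delta^2)$.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Notation}

Throughout, $\ell=\log(pN)$ and $\lambda=\log N$. Let $f$ be a function of finitely many i.i.d.\ variables. We write $f_{S\to y}$ for the function obtained by fixing the arguments with indices in $S$ at the values $y$. We write $f=\sum_{d\ge0}f^{=d}$ for the orthogonal Hoeffding decomposition, in which $f^{=d}$ collects the terms involving exactly $d$ arguments. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm. Constants $c$, $C$, $C_r$ may change from line to line.

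\section{Proof of the calibration validity result}\label{sup:main}

Both validity theorems follow from a statement about general detectors. Let $\psi:\mathcal X^m\to[0,1]$ be measurable and let the $X_i$ be i.i.d. Put
\[
\psi_t=\psi(X_{t-m+1},\dots,X_t),\qquad f_k=1-\prod_{t=1}^k(1-\psi_t),\qquad \theta_k=\E f_k .
\]
We think of alarms as occurring independently given the data, with probabilities $\psi_t$. Then $\theta_k$ is the probability of an alarm within $k$ consecutive times. Let $\hat\theta=\E^\flat f_h(X^\flat_{2-m},\dots,X^\flat_h)$.

\begin{proposition}\label{prop}
Let $16m\lambda\le s\le N$. Suppose that for some $r\ge1$
\begin{equation}\label{global}
\E(f_{2m})_{S\to y}\le r^{|S|}\max\{\theta_{2m},1/N\}\qquad\text{for all }S\text{ and }y .
\end{equation}
Then, with $C_r$ depending only on $r$,
\[
\E\big(1-(1-\hat\theta)^J-\theta_N\big)^2\le C_r\,m\lambda/s .
\]
\end{proposition}

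\paragraph{Proof sketch}
The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item The tail of the scan is regular at scale $\ell^{-1/2}$ (Section~\ref{sup:tail}). This gives \eqref{global}.
\item Proposition~\ref{prop}, proved in Section~\ref{sup:prop}, then bounds $\hat\pi(x)-\pi(x)$ at each fixed $x$.
\item Monotonicity transfers this bound to the random threshold.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of \eqref{offline}]
Fix $x$ and take $\psi_t=\mathbf 1\{D_t>x\}$. Each set $\{z:\phi_n(z)>x\}$ is empty, the whole line, or a half-line with left endpoint $u_n$. Discard the scales for which it is empty. If no scale remains, or if one of the sets is the whole line, then $f_{2m}$ is constant and \eqref{global} is trivial. Otherwise put
\[
H=\max_n\max_{1\le t\le2m}(B_n(t)-u_n),
\qquad\text{so that}\qquad
\mathbf 1\{H>0\}\le f_{2m}\le\mathbf 1\{H\ge0\}.
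\]
Iterating Lemma~\ref{lem:tail} gives, for every integer $j\ge1$,
\[
\PP\{H\ge-jc_1/\sqrt\ell\}\le(2C_1)^j\max\{\theta_{2m},N^{-2}\}.
\]
Changing one observation changes each $B_n(t)$, and hence $H$, by at most $2b_n/\sqrt{2n}=\sqrt{2/\ell}$. Therefore
\[
\E(f_{2m})_{S\to y}\le\PP\{H\ge-|S|\sqrt{2/\ell}\}.
\]
For non-empty $S$ this proves \eqref{global} with $r=(2C_1)^{\lceil\sqrt2/c_1\rceil}$, and for empty $S$ there is nothing to prove. The same argument applies to $\psi_t=\mathbf 1\{D_t\ge x\}$. By Proposition~\ref{prop}, for every $x$,
\begin{equation}\label{pointwise}
\E(\hat\pi(x)-\pi(x))^2\le C\eps,\qquad \E(\hat\pi(x-)-\pi(x-))^2\le C\eps .
\end{equation}

Fix $u>0$ and choose deterministic $x_1$, $x_2$ with
\[
\pi(x_1)\le\alpha+u\le\pi(x_1-),\qquad \pi(x_2)\le\alpha-u\le\pi(x_2-).
\]
If $\alpha+u\ge1$ we set $x_1=-\infty$, and if $u\ge\alpha$ we set $x_2=+\infty$. If $\xb<x_1$, then $\hat\pi(x_1-)\le\hat\pi(\xb)\le\alpha$. If $\xb>x_2$, then $\hat\pi(x_2)>\alpha$. By \eqref{pointwise} and Chebyshev's inequality, each of these events has probability at most $C\eps/u^2$. On the remaining event $x_1\le\xb\le x_2$, and so $\err(\xb)\le u$. This is the first bound in \eqref{main}. Integration over $u$ gives the second.

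Finally, whatever the dependence between $D$ and $\xb$,
\[
\PP\{D>\xb\}\le\alpha+u+C\eps/u^2,\qquad \PP\{D\ge\xb\}\ge\alpha-u-C\eps/u^2 .
\]
The choice $u=\eps^{1/3}$ gives \eqref{offline}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $\psi_t$ be the conditional probability of $\{D_t>x\}$ given the data. Then
\[
f_k=1-\exp\Big(-\sum_{t=1}^k e^{(\Psi(X_{t-m+1},\dots,X_t)-x)/\eta}\Big).
\]
Changing one observation multiplies the sum by at most $e$. The function $1-e^{-z}$ is concave and vanishes at zero, so $f_k$ is also multiplied by at most $e$. Hence \eqref{global} holds with $r=e$. Both $\pi$ and $\hat\pi$ are continuous, so Proposition~\ref{prop} gives \eqref{pointwise}. We conclude as above.
\end{proof}

\section{Tail regularity lemma}\label{sup:tail}

\begin{lemma}\label{lem:tail}
Let Assumption~\ref{ass} and $\mathbb H_0$ hold. There are $C_0,C_1\ge1$ and $c_1>0$, depending only on $L$, with the following property. Suppose that $n_-\ge C_0\ell$ and $2n_+\le N$. For a non-empty set $\mathbb T\subseteq\{1,\dots,N\}$ and real numbers $u_n$, let
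\[
H=\max_{n\in\n}\max_{t\in\mathbb T}(B_n(t)-u_n).
\]
Then for all $z\in\R$
\[
\PP\{H\ge z\}\le C_1\,\PP\{H>z+c_1/\sqrt\ell\}+N^{-2}.
\]
\end{lemma}

\begin{proof}
Put $\beta=(384L^2)^{-2}$, $C_0=\max\{L^6,1/\beta\}$ and $\eta=\sqrt{2/\ell}$.

\emph{Step 1: linear forms.} Since $(|z|-b)_+\le z^2/(4b)$,
\begin{equation}\label{bias}
\E|Z_{jk}-Z^n_{jk}|\le L^2/(4b_n).
\end{equation}
As $b_n\ge L^3$, it follows that $\E|Z^n_{jk}-\E Z^n_{jk}|\ge1/(2L)$.

Let an index $\iota$ consist of a scale $n$, a time $t$, an entry $(j,k)$ and a sign. The two windows have equal length, so the means cancel. Thus $B_n(t)$ is the maximum, over entries and signs, of
\[
F_\iota=\sum_{i=t-2n+1}^t y_i,\qquad y_i=\pm\frac{Z^n_{jk}(X_i)-\E Z^n_{jk}}{\sqrt{2n}} .
\]
The $y_i$ are independent and centered. Each takes values in an interval of length $\eta$, and
\[
\sum_i\E y_i^2\le L^2,\qquad \E|y_i|\ge\frac1{2L\sqrt{2n}} .
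\]
Bernstein's inequality gives $\PP\{F_\iota>6L\sqrt\ell\}\le e^{-4\ell}$. There are at most $2p^2n_+N\le e^{2\ell}$ indices, so
\begin{equation}\label{crude}
\PP\Big\{\max_{n\in\n}\max_{1\le t\le N}B_n(t)>6L\sqrt\ell\Big\}\le N^{-2}.
\end{equation}

\emph{Step 2: refreshing the data.} Let $\delta_i$ be independent Bernoulli variables with mean $\beta/\ell$. Form a stream $X'$ by replacing $X_i$ with an independent copy whenever $\delta_i=1$. Then $X'$ has the same law as $X$.

Condition on a stream $X$ outside the event in \eqref{crude}, and let $\iota$ be the first index attaining $H(X)$. Then $H(X')\ge H(X)+\Xi$, where
\[
\Xi=F_\iota(X')-F_\iota(X)=\sum_i\delta_i(\tilde y_i-y_i)
\]
and $\tilde y_i$ is computed from the fresh copy. Until the last sentence of the proof all expectations are conditional on $X$. The terms of $\Xi$ are independent and bounded by $\eta$, and
\[
\E\Xi=-\frac\beta\ell F_\iota(X)\ge-\frac{6L\beta}{\sqrt\ell}.
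\]

\emph{Step 3: the fluctuation exceeds the drift.} Let $e_1=\E|\Xi-\E\Xi|$ and $e_2=\Var\Xi$. Let $K$ be the number of refreshed points among the $2n$ terms, and let $\tilde y'_i$ be independent copies of $\tilde y_i$. Given $(\delta_i)$, the variable $\Xi-\E\Xi$ equals $\sum\delta_i\tilde y_i$ plus a constant. Symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
e_1\ge\frac12\E\Big|\sum_i\delta_i(\tilde y_i-\tilde y'_i)\Big|
\ge\frac1{2\sqrt2}\E\Big(\sum_i\delta_i(\tilde y_i-\tilde y_i')^2\Big)^{1/2}
\ge\frac{\E\sqrt K}{8L\sqrt n}.
\]
Here $K$ is binomial with mean $2n\beta/\ell\ge1$. By H\"older's inequality,
\[
\E\sqrt K\ge(\E K)^{3/2}(\E K^2)^{-1/2}\ge\sqrt{n\beta/\ell}.
\]
By the choice of $\beta$ we obtain
\begin{equation}\label{eone}
e_1\ge\frac{\sqrt\beta}{8L\sqrt\ell},\qquad \E\Xi\ge-\frac{e_1}8 .
\end{equation}

\emph{Step 4: an upward move has constant probability.} The centered terms of $\Xi$ are bounded by $2\eta$, so $\E(\Xi-\E\Xi)^4\le3e_2^2+4\eta^2e_2$. H\"older's inequality gives $e_2^3\le e_1^2\,\E(\Xi-\E\Xi)^4$. Hence $v=e_2/e_1^2$ satisfies
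\[
v^2\le3v+4\eta^2/e_1^2\le3v+512L^2/\beta .
\]
Thus $16v\le C_1$ for a constant $C_1$ depending only on $L$. Next,
\[
\frac{e_1}2=\E(\Xi-\E\Xi)_+\le\frac{e_1}4+\sqrt{e_2\,\PP\{\Xi-\E\Xi>e_1/4\}} .
\]
So the probability under the root is at least $1/(16v)\ge1/C_1$. On that event \eqref{eone} gives $\Xi>e_1/8\ge c_1/\sqrt\ell$, with $c_1=\sqrt\beta/(64L)$. Integrating over the streams $X$ with $H(X)\ge z$ and using \eqref{crude}, we get
\[
\PP\{H(X')>z+c_1/\sqrt\ell\}\ge C_1^{-1}\big(\PP\{H(X)\ge z\}-N^{-2}\big).\qedhere
\]
\end{proof}

\section{Relative error of resampling without replacement}\label{sup:prop}

This section proves Proposition~\ref{prop}. Put
\[
M=h+m-1,\quad \rho=\frac Ms,\quad g=\Big\lfloor\frac h{3m}\Big\rfloor,\quad \vartheta=\theta_{2m},\quad G(z)=1-(1-z)^J .
\]
The condition $16m\lambda\le s\le N$ gives $\lambda>2$ and $8m\le s/(2\lambda)\le N/J\le s/\lambda$. Hence
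\begin{equation}\label{sizes}
h\ge8m,\qquad \rho\le2/\lambda<1,\qquad g\ge\max\{2,\ s/(24m\lambda)\}.
\end{equation}
It therefore suffices to prove that $\|G(\hat\theta)-\theta_N\|_2\le C_rg^{-1/2}$.

Let $\T f=\sum_d\rho^{d/2}f^{=d}$. This is the Markov operator that keeps each argument with probability $\sqrt\rho$ and otherwise redraws it. It preserves order and contracts $L^2$. It also factorizes over products of functions of disjoint sets of arguments.

\begin{lemma}\label{lem:stab}
Let $\omega\in[1/N,1]$. Let $f$ take values in $[0,1]$ and satisfy $\E f_{S\to y}\le r^{|S|}\omega$ for all $S$ and $y$. Then $\|\T f\|_2^2\le C_r\omega^2$.
\end{lemma}

\begin{proof}
If $\rho>e^{-4}$, then $\lambda<2e^4$. In that case $\omega$ is bounded below by an absolute constant and the claim is trivial.

Let $\rho\le e^{-4}$. The function $\tilde f=(f+\omega)/2$ has mean $\mu\in[\omega/2,\omega]$ and satisfies $\E\tilde f_{S\to y}\le(2r)^{|S|}\mu$. Put $\Lambda=\log(1/\mu)\le2\lambda$, so that $\rho\Lambda\le4$. Apply Lemma~\ref{lem:level} to the levels $d\le\Lambda/4$. For the other levels use $\|\tilde f\|_2^2\le\mu$. This gives
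\[
\|\T\tilde f\|_2^2\le\mu^2+\mu^2\sum_{1\le d\le\Lambda/4}\Big(\frac{C_r\rho\Lambda}d\Big)^d+\rho^{\Lambda/4}\mu
\le\mu^2(e^{4C_r}+1).
\]
Since $0\le\T f\le2\T\tilde f$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Call $3m$ consecutive observations a \emph{stretch}. A stretch contains more than $2m$ complete windows of length $m$, so it contains an alarm with probability at least $\vartheta$. Disjoint stretches are independent. Thus
\begin{equation}\label{surv}
1-\theta_h\le e^{-g\vartheta},\qquad 1-\theta_{h-m}\le e^{-(g-1)\vartheta}.
\end{equation}

\emph{Step 1: extrapolation error.} Split $\{1,\dots,N\}$ into $J$ intervals of length $h$ or $h+1$, and keep the first $h-m$ times of each. The kept parts use disjoint observations. Each discarded part has at most $2m$ times. Hence both $\theta_N$ and $G(\theta_h)$ lie between $G(\theta_{h-m})$ and $\min\{1,G(\theta_{h-m})+J\vartheta\}$. By \eqref{surv},
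\begin{equation}\label{extrap}
|\theta_N-G(\theta_h)|\le\min\{J\vartheta,\ e^{-(g-1)J\vartheta}\}\le(g-1)^{-1/2}.
\end{equation}

\emph{Step 2: reduction to the noise operator.} The estimate $\hat\theta$ is a $U$-statistic of order $M$ with mean $\theta_h$. Its kernel is the symmetrization $\bar f$ of $f_h$. Symmetrization preserves levels and contracts $L^2$. Hoeffding's variance formula \cite{hoeffding} therefore gives
\[
\Var\hat\theta=\sum_{d=1}^M\binom Md\binom sd^{-1}\|\bar f^{=d}\|_2^2\le\sum_{d\ge1}\rho^d\|f_h^{=d}\|_2^2=\Var(\T f_h).
\]

\emph{Step 3: localization in time.} Split the $M$ arguments into $\lceil M/m\rceil\le6g$ intervals of length at most $m$. For such an interval $I$, define $f^I$ as $f_h$ with the windows meeting $I$ left out of the product. Then $\T f^I$ does not depend on the arguments in $I$. The Efron--Stein inequality gives
\[
\Var(\T f_h)\le\sum_I\|\T(f_h-f^I)\|_2^2 .
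\]
The windows meeting $I$ correspond to fewer than $2m$ consecutive times and use fewer than $3m$ consecutive observations. Fix $g$ disjoint stretches among the $M$ arguments. At least $g-2$ of them avoid these observations. Hence $0\le f_h-f^I\le U_IV_I$, where
\[
U_I=1-\prod_{t:\ \text{window meets }I}(1-\psi_t)
\]
and $V_I$ is the product of $1-\psi_t$ over the windows contained in one of the avoiding stretches.

The functions $U_I$ and $V_I$ have disjoint arguments. The first is a shifted copy of some $f_k\le f_{2m}$. So \eqref{global} and Lemma~\ref{lem:stab} give $\|\T U_I\|_2^2\le C_r\max\{\vartheta,1/N\}^2$. For the second, $\|\T V_I\|_2^2\le\E V_I\le e^{-(g-2)\vartheta}$. Altogether
\begin{equation}\label{var}
\Var\hat\theta\le C_r\,g\,\big(\vartheta^2e^{-g\vartheta}+N^{-2}\big).
\end{equation}

\emph{Step 4: conclusion.} If $\vartheta=0$, then $\hat\theta=\theta_N=0$ almost surely. Let $\vartheta>0$. The function $G$ is increasing, concave and $J$-Lipschitz, with $G(0)=0$ and $G\le1$. Therefore
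\[
|G(\hat\theta)-G(\theta_h)|\le\min\{J,1/\theta_h\}\,|\hat\theta-\theta_h| .
\]
Put $z=g\vartheta$. By \eqref{surv}, \eqref{var} and $J/N\le1/h\le1/g$,
\[
\|G(\hat\theta)-G(\theta_h)\|_2\le\frac{C_r}{\sqrt g}\,\frac{ze^{-z/2}}{1-e^{-z}}+C_r\sqrt g\,\frac JN\le\frac{2C_r}{\sqrt g}.
\]
Together with \eqref{extrap} and \eqref{sizes}, this proves the proposition.
\end{proof}

\section{Proof of the optimality result}\label{sup:lower}

In this section constants depend only on $\alpha$, and $N$ is sufficiently large. We work with $Q_t=\sqrt{2n}\,B_n(t)$ and rescale the thresholds accordingly.

\begin{lemma}\label{lem:two}
Let $P,P'\in\mathcal P$. Suppose that for some $x$ their false alarm probabilities satisfy $\pi_P(x)\le\alpha-\delta$ and $\pi_{P'}(x)\ge\alpha+\delta$. Then
\[
\mathcal R\ge\frac\delta2\big(1-\mathrm{TV}(P^{\otimes s},P'^{\otimes s})\big).
\]
\end{lemma}

\begin{proof}
If $\hat x>x$, then $\pi_P(\hat x-)\le\alpha-\delta$. If $\hat x\le x$, then $\pi_{P'}(\hat x)\ge\alpha+\delta$. So the two risks add up to at least $\delta(\PP_P\{\hat x>x\}+\PP_{P'}\{\hat x\le x\})$.
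\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put
\[
\gamma=\frac1{100},\quad a=\frac\gamma8,\quad b=\sqrt{n/\ell},\quad \Gamma=\sqrt{\ell\lambda},\quad q_0=\frac{\gamma\ell}{2n}.
\]
For $q\in[q_0,2q_0]$ define $P_q$ as follows. With probability $q$ the observation is a \emph{spike}: $\sqrt b$ times a uniform vector in $\{-1,1\}^p$. Otherwise all its coordinates equal one variable, which takes the values $0,\sqrt a,-\sqrt a$ with probabilities $\frac12,\frac14,\frac14$.

No entry is clipped, and $\E Z_{jk}^2\le qb^2+a^2\le1$. Each entry takes each of the values $0$ and $a$ with probability at least $1/4$. Its mean absolute deviation is therefore at least $a/4=1/3200$, and $P_q\in\mathcal P$.

Let $\xi_i$ indicate the spikes. Let $K_t$ be their number among the $2n$ observations used by $Q_t$, and let $\mu=2nq\in[\gamma\ell,2\gamma\ell]$. The other observations contribute the same amount $W_t$ to every entry. Thus
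\begin{equation}\label{Qup}
Q_t\le bK_t+|W_t| .
\end{equation}
Choose $x$ with $\pi_{q_0}(x)\le\alpha/2\le\pi_{q_0}(x-)$. Call $q\in[q_0,2q_0]$ \emph{admissible} if $\pi_q(x)\le(1+\alpha)/2$. We show that $\pi_q(x)$ is very sensitive to $q$.

\emph{Step 1: for admissible $q$ we have $x\ge b(\mu+\gamma\Gamma)$.} Let $k=\lceil\mu+\gamma\Gamma\rceil$. Then $k-\mu\le2\gamma\Gamma$ and $k\le4\gamma\ell\le\sqrt N$. By Stirling's formula, and since the Kullback--Leibler divergence is at most the $\chi^2$ divergence,
\[
\PP\{K_t=k\}\ge\frac1{\sqrt{8k}}\exp\Big(-\frac{(k-\mu)^2}{\mu(1-q)}\Big)\ge cN^{-1/4-8\gamma}.
\]
The signs with which the spikes enter the entries $(1,j)$, $2\le j\le p$, are independent and uniform. Given $K_t=k$, all $k$ signs agree with the sign of $W_t$ in one of these entries with probability at least
\[
1-(1-2^{-k})^{p-1}\ge\tfrac12\min\{1,(p-1)2^{-k}\}\ge\tfrac14N^{-4\gamma}.
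\]
In that case $Q_t\ge bk$. So $\PP\{Q_t\ge bk\}\ge cN^{-0.37}$. There are at least $\sqrt N/2$ disjoint windows, so $\max_tQ_t\ge bk$ with probability tending to one. Admissibility forces $x\ge bk$.

\emph{Step 2: Poisson approximation.} Extend the stream to all integer times. Split time into groups of length $w=\lceil\gamma n/128\rceil$. Let $I_j$ indicate that $Q_t>x$ for some $t\in((j-1)w,jw]$. Put $R=\lfloor N/w\rfloor$ and $\kappa=\lceil2n/w\rceil\le C$. Indicators more than $\kappa$ apart use disjoint observations. Define
\[
Y_j=I_j\prod_{i=1}^\kappa(1-I_{j-i}),\qquad \theta=\E I_j,\qquad \nu=\nu(q)=\E Y_j .
\]
Let $q$ be admissible. Then $(1-\theta)^{R/(\kappa+1)}\ge(1-\alpha)/2$, so $\theta\le C/R$. Suppose that $I_j=1$ and $I_{j-2\kappa}=\dots=I_{j-\kappa-1}=0$. Then one of $Y_{j-\kappa},\dots,Y_j$ equals one. Hence $\theta\le(\kappa+1)\nu+\kappa\theta^2$, and so
\begin{equation}\label{nutheta}
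c\,\theta\le\nu\le\theta\le C/R .
\end{equation}

The product $Y_iY_j$ vanishes for $0<|i-j|\le\kappa$, and has mean at most $\theta^2$ for $|i-j|>\kappa$. Apply Lemma~\ref{lem:poisson} to $Y_1,\dots,Y_R$ with the neighbourhoods $|i-j|\le2\kappa$. The error is at most $CR\theta^2$. The events $\{\sum_{j=1}^RY_j>0\}$ and $\{\max_{1\le t\le N}Q_t>x\}$ coincide unless one of $I_{1-\kappa},\dots,I_0,I_{R+1}$ equals one. Therefore
\begin{equation}\label{pois}
\big|\pi_q(x)-(1-e^{-R\nu(q)})\big|\le C/R\le Cn/N .
\end{equation}

\emph{Step 3: the slope of $\nu$.} Let $q$ be admissible with $\nu(q)\ge N^{-2}$. Differentiating the Bernoulli weights gives
\[
q(1-q)\nu'(q)=\E[Y_j(U+V)] .
\]
Here $U$ is the sum of $\xi_i-q$ over the $2n+w-1$ observations used by $I_j$, and $V$ is the same sum over the $\kappa w\le3n$ preceding ones. Since $V$ is independent of $I_j$,
\[
|\E Y_jV|\le\theta\,\E|V|\le C\nu\sqrt\ell=C\nu\Gamma/\sqrt\lambda .
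\]

To bound $U$, we exclude two events for each time $t$ in group $j$. The first is that $|W_t|>\gamma b\Gamma/4=\gamma\sqrt{n\lambda}/4$. The variable $W_t$ is centered and is a sum of $2n$ independent terms of range $a$. By Hoeffding's inequality this event has probability at most $2N^{-4}$.

The second event concerns the $w-1$ observations used by $I_j$ but not by $Q_t$. It is that their sum of $\xi_i-q$ is below $-\gamma\Gamma/4$. Their expected number of spikes is at most $\gamma^2\ell/128$. By the Chernoff bound for the lower tail, this event has probability at most $N^{-4}$.

Outside these events, $I_j=1$ implies $U\ge\gamma\Gamma/2$, by \eqref{Qup} and Step~1. In all cases $U\ge-\ell$. As $\ell w\le n^2\le N$, we get
\[
\E Y_jU\ge\gamma\Gamma\nu/2-6\ell wN^{-4}\ge\gamma\Gamma\nu/2-6N^{-3}.
\]
Combining the two bounds gives
\begin{equation}\label{slope}
\frac{d\log\nu}{d\log q}\ge\frac{\gamma\Gamma}4 .
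\end{equation}

\emph{Step 4: two close laws.} Since $\pi_{q_0}(x-)\ge\alpha/2$, under $P_{q_0}$ the maximum of $Q_t$ over one group is at least $x$ with probability at least $\alpha/(2R+2)$. Lemma~\ref{lem:tail} then gives $\theta\ge c/R$. By \eqref{nutheta}, $\nu(q_0)\ge c/R>N^{-2}$.

The function $q\mapsto\pi_q(x)$ is continuous. Let $q_1$ be the first point at which it equals $(1+\alpha)/2$, or $2q_0$ if there is none. On $[q_0,q_1]$ the function $\nu$ increases, obeys \eqref{slope}, and stays between $c/R$ and $C/R$. Since $\Gamma\ge\lambda$ is large, it follows that $q_1<2q_0$. Put
\[
\delta=\tfrac12\min\{\alpha,1-\alpha\}\min\big\{1,\sqrt{n\lambda/s}\big\}.
\]
There are $q_\pm\in[q_0,q_1]$ with $\pi_{q_\pm}(x)=\alpha\pm\delta$. The conditions $s\le N$ and $n\le\sqrt N$ give $\delta\ge n/N$. So \eqref{pois} yields $|\log\nu(q_+)-\log\nu(q_-)|\le C\delta$. By \eqref{slope}, $|q_+-q_-|\le Cq_0\delta/\Gamma$. Consequently
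\[
\mathrm{KL}(P_{q_+}^{\otimes s},P_{q_-}^{\otimes s})\le\frac{s(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{Cs\delta^2}{n\lambda}\le C .
\]
The Bretagnolle--Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and Lemma~\ref{lem:two} give $\mathcal R\ge c\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Here $b_n=1$. Under $P$ let the coordinates be independent, with values $0,\frac12,-\frac12$ and probabilities $\frac12,\frac14,\frac14$. Under $P'$ the observation is a spike, uniform on $\{-1,1\}^p$, with probability $N^{-3/4}$. Otherwise it is drawn from $P$. No entry is clipped. Under both laws each entry takes each of the values $0$ and $1/4$ with probability at least $1/16$. So both laws belong to $\mathcal P$.

Under $P$ we always have $Q_t\le n/2$, that is, $\pi_P(n/2)=0$. Under $P'$, the observations used by $Q_t$ include a spike with probability at least $nN^{-3/4}$. Given the positions of the spikes, the entries $(2j-1,2j)$ are independent. In each of them all $2n$ signed terms are positive with probability at least $64^{-n}\ge(pN)^{-0.21}$. If this happens in the presence of a spike, then $Q_t>n/2$. Hence
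\[
\PP\{Q_t>n/2\}\ge nN^{-3/4}\cdot\tfrac12\min\{1,\lfloor p/2\rfloor(pN)^{-0.21}\}\ge\tfrac16nN^{-0.96}.
\]
There are at least $N/(2n)$ disjoint windows, so $\pi_{P'}(n/2)\to1$. Finally,
\[
1-\mathrm{TV}(P^{\otimes s},P'^{\otimes s})\ge(1-N^{-3/4})^s\ge1/4 .
\]
Apply Lemma~\ref{lem:two} with $\delta=\frac12\min\{\alpha,1-\alpha\}$.
\end{proof}

\section{Proof of the sensitivity result}\label{sup:sens}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Unconditionally, the resampled stream is i.i.d.\ with law $P$. So \eqref{crude} gives $\E\hat\pi(6L\sqrt\ell)\le JN^{-2}\le1/N$. By Markov's inequality, $\xb\le6L\sqrt\ell$ with probability at least $1-1/(\alpha N)$.

At time $\tau+n$ the left window has law $P$ and the right window has law $P'$. Consider the entry attaining $\Delta$, with the appropriate sign. By \eqref{bias}, its normalized difference of sums has mean at least
\[
\sqrt{\frac n2}\Big(\Delta-\frac{L^2}{2b_n}\Big)\ge13L^2\sqrt\ell .
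\]
By Bernstein's inequality, as in Step~1 of Lemma~\ref{lem:tail}, it falls more than $6L\sqrt\ell$ below its mean with probability at most $N^{-2}$. Otherwise $D_{\tau+n}>6L\sqrt\ell$.
\end{proof}

\section{General level-$d$ inequality}

We use the following result of Keller, Lifshitz and Marcus. Their constant is an explicit polynomial in $r$.

\begin{lemma}[Theorem 1.5 in the first version of \cite{klm}]\label{lem:klm}
For every $r>1$ there is $C_r$ with the following property. Let $\Omega$ be a finite probability space, and let $f:\Omega^k\to\{0,1\}$ have mean $\mu>0$. Let $1\le d\le\frac14\log(1/\mu)$. Suppose that $\E f_{S\to y}\le r^{|S|}\mu$ for all $|S|\le d$ and all $y$. Then
\[
\|f^{=d}\|_2^2\le\mu^2\Big(\frac{C_r\log(1/\mu)}d\Big)^d .
\]
\end{lemma}

\begin{lemma}\label{lem:level}
Lemma~\ref{lem:klm} remains true, with another constant $C_r$, for $[0,1]$-valued functions on powers of an arbitrary probability space.
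\end{lemma}

\begin{proof}
Conditioning $f$ on the $k$-th power of a finite $\sigma$-field preserves its mean and the hypothesis. Such conditional expectations approximate $f$ in $L^2$, so we may take $\Omega$ finite. After adding dummy arguments we may assume $k>d$.

Attach to each argument an independent uniform label $v_i\in\{0,\dots,K-1\}$, and put
\[
F=\mathbf 1\Big\{\Big(\sum_iv_i\bmod K\Big)<\lfloor Kf\rfloor\Big\}.
\]
The sum stays uniform when at most $d$ labels are fixed. So the restrictions of $F$ of order at most $d$ have the same means as those of $f_K=\lfloor Kf\rfloor/K\le f$. For large $K$, therefore, Lemma~\ref{lem:klm} applies to $F$ with $2r$ in place of $r$. Averaging over the labels maps $F^{=d}$ to $f_K^{=d}$ and contracts $L^2$. Let $K\to\infty$.
\end{proof}

\section{General Poisson approximation result}

\begin{lemma}[Theorem 1 of \cite{agg}]\label{lem:poisson}
Let $Y_1,\dots,Y_R$ be indicators with sum $W$. Suppose that each $Y_j$ is independent of the family $(Y_i)_{i\notin A_j}$, where $j\in A_j$. Then
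\[
\big|\PP\{W=0\}-e^{-\E W}\big|\le\sum_j\sum_{i\in A_j}\E Y_i\,\E Y_j+\sum_j\sum_{i\in A_j\setminus\{j\}}\E Y_iY_j .
\]
\end{lemma}

\end{document}
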